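# Expected Shortest Paths From Two Edge Inequalities

Claude

*Autonomous unpublished manuscript*

*A robot that navigates by unreliably visible landmarks can plan its route by solving a fixed-point equation for expected path lengths. Briggs, Scharstein, and Abbott showed that this equation has exactly one solution, and that iteration from zero converges to it, when the goal is reachable from every node of a finite graph and all edge probabilities and lengths, including the costs of waiting, are positive. We give a three-paragraph proof of their theorem. One inequality along the edges bounds the iterates, and a second gives uniqueness. The proof uses no policies, contractions, or auxiliary iterations. Under the same hypotheses, a short additional argument gives convergence from every real initial vector, with an explicit geometric rate once the iterates are nonnegative.*

## 1 Introduction

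When the edges of a graph are available only some of the time, the equations for shortest paths involve averages of minima. Briggs, Scharstein, and Abbott [5] based a navigation system on such equations, and their main theorem guarantees that the equations can be solved by iteration. We offer two things here: (1) a simpler, self-contained proof of that theorem under its original hypotheses; (2) a short proof of two further claims that [5] makes without proof, namely that the initial vector can be arbitrary and that convergence is eventually geometric.

### 1.1 Existence of a solution

The iterates starting from zero increase, so the work lies in bounding them. The proof in [5] builds an auxiliary scalar map for each node and shows that it is a contraction. It then sums a geometric series, compares the auxiliary iteration with the true one, and repeats this construction outward from the goal.

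All of these steps can be dropped. Each iterate is no larger than the next, and so satisfies an inequality that involves *only itself*. This inequality limits how far its value can fall across an edge. Adding along a path to the goal gives the bound.

### 1.2 Uniqueness of the solution

The uniqueness argument in [5] ends with a strict inequality between two solutions that is stated without derivation. We get strictness by multiplying one solution by a factor $t<1$, which shortens every edge in its equations. The largest difference between the scaled solution and the other solution can then occur only at the goal, where both vanish.

### 1.3 Related work

Briggs *et al.* [4] studied the problem further as a Markov decision process and tested two algorithms for it. Basu *et al.* [2] and Akrida *et al.* [1] give polynomial-time algorithms for related models in which edges appear independently and each step takes unit time.

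Several general theories also lead to the theorem. Bertsekas and Tsitsiklis [3] treat stochastic shortest paths by analyzing policies. Du [7] proves a fixed-point theorem for monotone concave maps (see also [10, Theorem 7.1.3]), and Yates [11] treats monotone maps with a strict scaling property. Calder and Ettehad [6] prove existence and uniqueness for Hamilton–Jacobi equations on graphs.

We invoke none of these results, but we do borrow ideas. The increasing iteration and the estimate that keeps just one outgoing edge come from [5]. Bounding a subsolution by bounding its slope is a familiar step for eikonal equations. Scaling to obtain a strict inequality is the device of Ishii [9], and our uniqueness paragraph specializes its graph version [6, Theorem 2.4 and Lemma 2.6]. The rate estimate follows the standard argument for concave maps [7]. Hansen [8] obtains related error bounds from the ratio of total cost to smallest step cost. Our contribution is to reduce the theorem of [5] to a direct argument that needs none of the surrounding theory.

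### 1.4 Outline of the paper

Section 2 sets up the equations, states the theorem, and compares our proof with the other routes. Section 3 treats arbitrary initial values and the speed of convergence. The complete proofs are in Appendices A and B.

## 2 Computing expected shortest paths

We work with a directed graph on $N\ge 2$ nodes, one of which is the goal $g$. An edge $n\to a$ has a length $l_{na}$ and is visible with probability $p_{na}$. Waiting is represented by a self-edge $n\to n$ at each node, with length $l_{nn}$ and probability $p_{nn}=1$.

### 2.1 The equations for the expected lengths

A vector $\mathbf X\in\mathbb R^{N-1}$ assigns an estimated remaining length $x_n$ to each node $n\ne g$. For every vector we set the goal coordinate to zero, so $x_g=0$. Inequalities between vectors are componentwise.

Let $V_n$ be the random set of endpoints of the edges visible from $n$. It always contains $n$, and it contains an out-neighbor $a$ with probability $p_{na}$. The robot takes the best visible option, so its updated estimate is

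$$
f_n(\mathbf X)=\mathbb E\Big[\min_{a\in V_n}\,(l_{na}+x_a)\Big],\qquad n\ne g. \tag{1}
$$

The expectation is a finite weighted average. If the edges are visible independently, writing out its terms gives exactly the right-hand side of equation (5) of [5]. We will not need independence, so any joint distribution with these edge probabilities is allowed.

Let $\mathbf F:\mathbb R^{N-1}\to\mathbb R^{N-1}$ have components $f_n$. The system to be solved is $\mathbf X=\mathbf F(\mathbf X)$.

### 2.2 Solving the equations by iteration

The following is Theorem 1 of [5]. Our proof, given in Appendix A, starts directly from equation (1).

**Theorem 1** *Suppose that $g$ is reachable from every node, and that every edge, self-edges included, has $p_{na}\in(0,1]$ and $l_{na}>0$. Then $\mathbf F$ has exactly one fixed point $\mathbf X^*$ in $\mathbb R^{N-1}$, and the sequence*

$$
\mathbf X^{(0)}=\mathbf 0,\qquad \mathbf X^{(k+1)}=\mathbf F(\mathbf X^{(k)}) \tag{2}
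$$

*converges to $\mathbf X^*$.*

The map $\mathbf F$ need not be a contraction in any norm, as an example from [3] shows. With a single non-goal node $n$ and with $p_{ng}=1$, $l_{ng}=2$, $l_{nn}=1$, the map is $x\mapsto\min(2,\,1+x)$. This has slope 1 for all $x<1$.

### 2.3 Relation to other proofs

Section 1 compared our argument with the original one. The other routes known to us require the following work.

The route through *policies* [3] first enlarges the state space to record the visible edges. One checks that some policy reaches the goal almost surely, and that every policy failing to do so has infinite cost from some state. The general theorem then rests on an analysis of the linear operators belonging to individual policies.

The route through *concavity* [7] needs an invariant order interval, so one must construct a vector $\mathbf U\ge\mathbf 0$ with $\mathbf F(\mathbf U)\le\mathbf U$. After proving the fixed-point theorem on that interval, one must still extend uniqueness to all of $\mathbb R^{N-1}$. The framework of [11] likewise assumes such a vector and covers only nonnegative solutions.

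The route through *Hamilton–Jacobi equations* [6] is the closest to ours. It obtains existence by Perron's method, which again needs a supersolution $\mathbf U$. Convergence of the iteration (2) is then a separate step.

Our proof constructs no policy, supersolution, or auxiliary map. It obtains existence and convergence together, and its uniqueness argument applies at once to vectors of any sign. From analysis it uses only continuity and the convergence of bounded monotone sequences.

## 3 Arbitrary initial values and speed of convergence

A robot that revises its probability estimates may wish to restart the iteration from its previous solution. The next theorem, proved in Appendix B, justifies this. It is not needed for Theorem 1.

Under the hypotheses of Theorem 1, let $\lambda>0$ be the smallest edge length, self-edges included. Every $n\neq g$ has $x_n^*\ge f_n(\mathbf 0)\ge\lambda$, since the sequence (2) is nondecreasing. Hence

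$$
q=1-\frac{\lambda}{\max_n x_n^*} \tag{3}
$$

lies in $[0,1)$. We write $\mathbf F^k$ for the $k$-fold composition of $\mathbf F$.

**Theorem 2** *Assume the hypotheses of Theorem 1, and let $\mathbf X\in\mathbb R^{N-1}$.*

*(a) If $k\lambda\ge-\min_a x_a$, then $\mathbf F^k(\mathbf X)\ge\mathbf 0$.*

*(b) If $\mathbf 0\le\mathbf X\le(1+s)\mathbf X^*$ with $s\ge0$, then for all $k\ge 0$,*

$$
(1-q^k)\,\mathbf X^*\;\le\;\mathbf F^k(\mathbf X)\;\le\;(1+sq^k)\,\mathbf X^*. \tag{4}
$$

*In particular, $\mathbf F^k(\mathbf X)\to\mathbf X^*$ for every $\mathbf X\in\mathbb R^{N-1}$.*

The lower bound in (4) can be attained. Take a single non-goal node $n$, all lengths equal to 1, and $p_{ng}=p<1$. For $x\ge0$ the map is $x\mapsto 1+(1-p)x$. Thus $x^*=1/p$ and $q=1-p$, and the $k$-th iterate from zero is exactly $(1-q^k)x^*$. Small values of $p$ give the arbitrarily slow convergence mentioned in [5].

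## 4 Conclusion

The theorem of Briggs, Scharstein, and Abbott follows from two inequalities on individual edges. These also separate the roles of its hypotheses. Reachability through edges of positive probability, together with the option of waiting, keeps the increasing iterates bounded. Strictly positive lengths make the solution unique.

## Appendix A: Proof of Theorem 1

**Proof:** By equation (1), $\mathbf F$ is continuous, and it is monotone: $\mathbf X\le\mathbf Y$ implies $\mathbf F(\mathbf X)\le\mathbf F(\mathbf Y)$. Applying $\mathbf F$ repeatedly to $\mathbf 0\le\mathbf F(\mathbf 0)$ gives $\mathbf X^{(k)}\le\mathbf F(\mathbf X^{(k)})=\mathbf X^{(k+1)}$ for all $k$.

Let $\mathbf X$ be any one of these iterates, and let $n\to a$ be an edge with $n\ne g$. The minimum in (1) is at most $l_{na}+x_a$ when $a$ is visible, and at most $l_{nn}+x_n$ otherwise. Therefore

$$
x_n\le f_n(\mathbf X)\le p_{na}(l_{na}+x_a)+(1-p_{na})(l_{nn}+x_n),
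$$

which rearranges to

$$
x_n-x_a\;\le\; l_{na}+\frac{1-p_{na}}{p_{na}}\,l_{nn}. \tag{5}
$$

Adding (5) along a fixed simple path from $n$ to $g$ bounds $x_n-x_g=x_n$ independently of $k$. The iterates are thus nondecreasing and bounded, so they converge. By continuity their limit is a fixed point.

For uniqueness, let $\mathbf X$ and $\mathbf Y$ be any two fixed points in $\mathbb R^{N-1}$. Fix $0<t<1$, and let $c=\max_a\,(tx_a-y_a)$, taken over all nodes including $g$. Since $tl_{na}<l_{na}$, every edge satisfies

$$
t\,(l_{na}+x_a)\;<\;(l_{na}+y_a)+c. \tag{6}
$$

Finite minima and finite weighted averages preserve strict inequalities, so for every $n\ne g$,

$$
tx_n=tf_n(\mathbf X)<f_n(\mathbf Y)+c=y_n+c.
$$

The maximum $c$ must therefore be attained at $g$. Hence $c=0$, and $t\mathbf X\le\mathbf Y$. Letting $t\to1$ gives $\mathbf X\le\mathbf Y$, and by symmetry $\mathbf X=\mathbf Y$. □

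## Appendix B: Proof of Theorem 2

**Proof:** For (a), let $m(\mathbf X)=\min_a x_a$, with the goal included. Equation (1) gives $f_n(\mathbf X)\ge m(\mathbf X)+\lambda$ for every $n\ne g$. By induction,

$$
m(\mathbf F^k(\mathbf X))\ge\min\big(0,\;m(\mathbf X)+k\lambda\big),
$$

and (a) follows.

For (b), definition (3) shows that every edge satisfies $l_{na}\ge\lambda\ge(1-q)x_n^*$. For $0\le\varepsilon\le1$ we therefore have

$$
l_{na}+(1-\varepsilon)x_a^*\;\ge\;(1-\varepsilon)(l_{na}+x_a^*)+\varepsilon(1-q)x_n^*,
$$

and for $\delta\ge0$ we have

$$
l_{na}+(1+\delta)x_a^*\;\le\;(1+\delta)(l_{na}+x_a^*)-\delta(1-q)x_n^*.
$$

Take the minimum over $a\in V_n$ and then the expectation. Since $f_n(\mathbf X^*)=x_n^*$, this yields

$$
\mathbf F\big((1-\varepsilon)\mathbf X^*\big)\ge(1-q\varepsilon)\mathbf X^*,\qquad
\mathbf F\big((1+\delta)\mathbf X^*\big)\le(1+q\delta)\mathbf X^*. \tag{7}
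$$

The bounds (4) hold for $k=0$ by assumption, where $q^0=1$. If they hold for $k$, then monotonicity and (7), with $\varepsilon=q^k$ and $\delta=sq^k$, give them for $k+1$.

Finally, by (a) every initial vector has a nonnegative iterate. Since $x_n^*>0$ for all $n\ne g$, that iterate is at most $(1+s)\mathbf X^*$ for some $s\ge0$. Part (b) then gives convergence to $\mathbf X^*$. □

## References

[1] E. C. Akrida, G. B. Mertzios, S. Nikoletseas, C. Raptopoulos, P. G. Spirakis, and V. Zamaraev. How fast can we reach a target vertex in stochastic temporal graphs? arXiv:1903.03636, 2019.

[2] P. Basu, A. Bar-Noy, R. Ramanathan, and M. P. Johnson. Modeling and analysis of time-varying graphs. arXiv:1012.0260, 2010.

[3] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

[4] A. J. Briggs, C. Detweiler, D. Scharstein, and A. Vandenberg-Rodes. Expected shortest paths for landmark-based robot navigation. *International Journal of Robotics Research*, 23(7–8):717–728, 2004.

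[5] A. J. Briggs, D. Scharstein, and S. D. Abbott. Reliable mobile robot navigation from unreliable visual cues. In *Fourth International Workshop on Algorithmic Foundations of Robotics (WAFR 2000)*, Hanover, NH, 2000.

[6] J. Calder and M. Ettehad. Hamilton-Jacobi equations on graphs with applications to semi-supervised learning and data depth. arXiv:2202.08789, 2022.

[7] Y. Du. Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis*, 38:1–20, 1990.

[8] E. A. Hansen. Suboptimality bounds for stochastic shortest path problems. arXiv:1202.3729, 2012.

[9] H. Ishii. A simple, direct proof of uniqueness for solutions of the Hamilton-Jacobi equations of eikonal type. *Proceedings of the American Mathematical Society*, 100(2):247–251, 1987.

[10] T. J. Sargent and J. Stachurski. *Dynamic Programming: Finite States.* arXiv:2401.10473, 2024.

[11] R. D. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13(7):1341–1347, 1995.
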